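\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathds{1}}
\newcommand{\SEP}{\mathcal{S}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Zt}{\mathbb{Z}_2}
\newcommand{\ve}{\varepsilon}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\pn}[1]{\left\|#1\right\|_{\times}}

\title{Attaining the non-entangling limits of distillation\\ with LOCC and a one-copy undistillable ancilla}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entanglement distillation is best understood when all non-entangling operations are allowed. Its error exponent is then the single-letter reverse relative entropy of entanglement, and its yield is the regularised relative entropy of entanglement. The protocols, however, use joint measurements that distant parties cannot perform. Here we show that both quantities are attained, for every finite-dimensional bipartite state, by deterministic local operations and classical communication (LOCC) assisted by a one-copy undistillable ancilla. This is a shared state that LOCC cannot turn into an entangled pair of qubits, even with postselection. No such ancilla can do better, and the two settings agree at every block length up to three ebits. The ancilla is consumed and grows with the number of input copies, but it does not depend on the state being distilled, and two classical messages suffice. We also prove that help of this kind is needed: for every entangled Bell-diagonal two-qubit state of full rank, LOCC falls strictly short of the reverse relative entropy, even when assisted by arbitrary states with positive partial transpose.
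\end{abstract}

\section{Introduction}

Entanglement distillation asks two distant parties to convert copies of a noisy state $\rho_{AB}$ into maximally entangled qubit pairs, or ebits, by local operations and classical communication (LOCC)~\cite{BDSW}. The optimal performance is unknown for almost all states. Much of the theory has therefore been developed for the larger class of non-entangling operations, which are only required to map separable states to separable states~\cite{BP}.

For this class there are exact answers. By the generalised quantum Stein's lemma, the yield is the regularised relative entropy of entanglement~\cite{BP,HY,LamiStein}. Lami, Berta and Regula~\cite{LBR} proposed to measure quality instead, through the rate at which the error in distilling a fixed number of ebits decays. They proved that this exponent is the reverse relative entropy of entanglement, which is evaluated on a single copy of $\rho_{AB}$. The trade-off between yield and error was studied in~\cite{LLF}.

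It is not clear what these answers say about separated laboratories. An optimal non-entangling protocol measures both parties' systems jointly and, if the result looks entangled, prepares fresh ebits. LOCC can do neither. The authors of~\cite{LBR} asked whether their correspondence extends to other operations, and pointed to bound entanglement as the obstacle for LOCC.

A natural remedy is to let the parties share an additional state that is useless for distillation by itself~\cite{HHH99,HOH}. States with positive partial transpose (PPT) make every non-PPT state distillable~\cite{EVWW,VW}, but they cannot help with a PPT input. The closest earlier result is due to Masanes~\cite{Masanes}. For every entangled $\rho$, he found a state $\tau$ such that an entangled qubit pair can be filtered out of $\rho\otimes\tau$ but not out of $\tau$. Brand\~ao related a normalised version of this advantage to the robustness of entanglement~\cite{Brandao}, and Brand\~ao and Eisert strengthened the undistillability of $\tau$~\cite{BE}. These arguments teleport $\rho$ into $\tau$ and keep only the run in which no correction is needed, as in~\cite{CDKL}. On $n$ copies that run has exponentially small probability, so the method gives neither optimal yields nor optimal error exponents.

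Our main result is that ancillas of the kind considered by Masanes give LOCC the full distillation power of non-entangling operations, deterministically and at a cost of at most three ebits. The reverse and the regularised relative entropies of entanglement are thus the exact error exponent and the exact yield of an assisted LOCC task, for every state. One sequence of ancillas serves all states of given local dimensions. Our second result shows that the assistance cannot be dropped or weakened to PPT states, already for two qubits, where no bound entanglement exists.

\section{Entanglement testing and assisted distillation}

\subsection{Setting of entanglement testing}

All systems are finite dimensional, and $A,B$ have dimensions $d_A,d_B\geq2$. A \emph{test} is an operator $0\leq W\leq\id$ on $AB$. Its largest acceptance probability on the set $\SEP$ of separable states is
\[
h(W):=\max_{\sigma\in\SEP}\Tr W\sigma .
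\]
Let $\Phi_m$ be the state of $m\geq1$ ebits. Let $\ve_{\rm NE}(\rho,m)$ be the least error $1-\Tr\Phi_m\Lambda(\rho)$ of a non-entangling channel $\Lambda$. It is known~\cite{BP}, \cite[proof of Lemma~1]{LBR} that
\begin{equation}\label{eq:NE}
\ve_{\rm NE}(\rho,m)=\min\big\{1-\Tr W\rho\ :\ 0\leq W\leq\id,\ h(W)\leq2^{-m}\big\}.
\end{equation}

With $D(\sigma\|\rho)=\Tr\sigma(\log_2\sigma-\log_2\rho)$, the reverse and the regularised relative entropies of entanglement are
\[
D(\SEP\|\rho):=\min_{\sigma\in\SEP_{A:B}}D(\sigma\|\rho),\qquad
D^\infty(\rho\|\SEP):=\lim_{n\to\infty}\frac1n\min_{\sigma_n\in\SEP_{A^n:B^n}}D(\rho^{\otimes n}\|\sigma_n).
\]
The generalised quantum Sanov's theorem~\cite{LBR} and Stein's lemma~\cite{HY,LamiStein} state that, for every $\ve\in(0,1)$ and with $W$ ranging over tests on $A^nB^n$,
\begin{align}
\lim_{n\to\infty}-\frac1n\log_2\min\big\{1-\Tr W\rho^{\otimes n}:\ h(W)\leq\ve\big\}&=D(\SEP\|\rho),\label{eq:sanov}\\
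\lim_{n\to\infty}-\frac1n\log_2\min\big\{h(W):\ \Tr W\rho^{\otimes n}\geq1-\ve\big\}&=D^\infty(\rho\|\SEP).\label{eq:stein}
\end{align}

\subsection{Setting of assisted distillation}

Write $\Gamma$ for the partial transpose on Bob's systems. For $r\geq2$, let $\UU_r$ be the class of states $\tau_{A'B'}$, of any finite dimension, such that
\begin{equation}\label{eq:Ur}
\braket{\psi|\tau^\Gamma|\psi}\geq0\quad\text{for all }\psi\text{ of Schmidt rank at most }r .
\end{equation}
Equivalently, every local filtering of $\tau$ that leaves one party with dimension at most $r$ produces a PPT operator. The members of $\UU:=\UU_2$ are the \emph{one-copy undistillable} states~\cite{HHH98,DSSTT,DCLB}. No LOCC protocol acting on such a state outputs an entangled pair of qubits with non-zero probability.

We let Alice and Bob share one such state in addition to their input, and define
\[
\ve_{\UU}(\rho,m):=\inf\big\{1-\Tr\Phi_m\Lambda(\rho\otimes\tau)\ :\ \tau\in\UU,\ \Lambda\text{ an LOCC channel}\big\}.
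\]
The protocol $\Lambda$ is trace preserving, so no run is discarded. The condition~\eqref{eq:Ur} applies to everything the parties hold apart from the input. It does not concern further copies of $\tau$, which they are not given.

\subsection{Connecting assisted distillation with entanglement testing}

An undistillable ancilla remains undistillable when a separable state is added to it. Every assisted protocol therefore defines an entanglement test.

\begin{lemma}\label{lem:converse}
For every state $\rho$ and every $m\geq1$, it holds that $\ve_{\UU}(\rho,m)\geq\ve_{\rm NE}(\rho,m)$.
\end{lemma}

The difficult direction is to turn an arbitrary joint test into an LOCC protocol.

\section{A universal ancilla for distillation}

\begin{thm}\label{thm:main}
Fix $d_A,d_B$, integers $k\geq1$ and $r\geq2$, and $\eta>0$. There is a state $\tau\in\UU_r$ with the following property. For every $1\leq m\leq k$ and every test $W$ on $AB$ with
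\begin{equation}\label{eq:admissible}
h(W)\leq\frac{2^{-m}}{4r},
\end{equation}
there is an LOCC channel $\Lambda$, with one message from Alice followed by one from Bob, such that
\[
\Tr\Phi_m\Lambda(\rho\otimes\tau)\geq\Tr W\rho-\eta\qquad\text{for all states }\rho_{AB}.
\]
In particular, for all $\rho$ and $m$,
\begin{equation}\label{eq:sandwich}
\ve_{\rm NE}(\rho,m)\ \leq\ \ve_{\UU}(\rho,m)\ \leq\ \ve_{\rm NE}(\rho,m+3).
\end{equation}
\end{thm}

The loss in~\eqref{eq:sandwich} is independent of the dimension, so it disappears asymptotically.

\begin{cor}\label{cor:asymptotic}
For every state $\rho_{AB}$ and every $m\geq1$,
\begin{equation}\label{eq:exponent}
\lim_{n\to\infty}-\frac1n\log_2\ve_{\UU}(\rho^{\otimes n},m)=D(\SEP\|\rho).
\end{equation}
Moreover, for $R>0$,
\begin{equation}\label{eq:yield}
\lim_{n\to\infty}\ve_{\UU}\big(\rho^{\otimes n},\lceil nR\rceil\big)=
\begin{cases}0,&R<D^\infty(\rho\|\SEP),\\ 1,&R>D^\infty(\rho\|\SEP).\end{cases}
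\end{equation}
For any fixed $r\geq2$, this exponent and these yields are attained with ancillas $\tau_n\in\UU_r$ that depend only on $n$, $r$, $d_A$ and $d_B$.
\end{cor}

The corollary covers PPT entangled states, for which neither $\rho^{\otimes n}$ nor $\tau_n$ can produce any two-qubit entanglement alone. In~\eqref{eq:exponent} we may also take $r=2^m$. Every state of $m$ qubit pairs obtainable from the ancilla alone is then PPT.

The next result shows that PPT ancillas are not enough. It includes unassisted LOCC as the case of a trivial ancilla.

\begin{thm}\label{thm:gap}
Let $\rho$ be an entangled Bell-diagonal two-qubit state of full rank. Define $\ve_{\rm PPT}$ like $\ve_\UU$, with $\tau$ ranging over all PPT states. Then, for every $m\geq1$,
\[
\limsup_{n\to\infty}-\frac1n\log_2\ve_{\rm PPT}(\rho^{\otimes n},m)<D(\SEP\|\rho).
\]
\end{thm}

For the yield, the two kinds of assistance can differ by an unbounded factor. The $d\times d$ antisymmetric state has $D^\infty(\rho\|\SEP)\geq\frac12\log_2\frac43$~\cite{CSW}. Its PPT-assisted yield is at most its logarithmic negativity, $\log_2(1+2/d)$.

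\section{Discussion}

Non-entangling operations are defined by what they cannot do, with no recipe for carrying them out. For distillation, Theorem~\ref{thm:main} supplies a recipe. The ebits that the axiomatic protocol appears to create are stored in the ancilla from the start, in encrypted form, and an input that passes the entanglement test releases the key. Because~\eqref{eq:sandwich} is a one-shot statement, it also transfers finite-blocklength results on non-entangling distillation, such as those of~\cite{LLF}, to the assisted LOCC setting, up to the same three ebits.

The result has three limitations. First, the ancilla is very large, it is consumed, and part of it is obtained by a probabilistic argument. Second, we treat distillation only, and make no claim about the dilution half of the reversible theory of~\cite{BP}. Third, one-copy undistillability is weaker than bound entanglement~\cite{Watrous}, and we do not claim that $\tau^{\otimes2}\in\UU$.

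It is open whether~\eqref{eq:exponent} can be attained with ancillas that stay undistillable under all tensor powers. By Theorem~\ref{thm:gap}, these would in general have to be bound entangled states that are not PPT, whose existence was shown only recently~\cite{Faisal}.

\section{Methods}

We outline the proofs here. Complete arguments are in the Supplementary Information.

\subsection{Encrypting the test}

Alice and Bob each teleport their half of the input into the ancilla. It arrives in a register held by Alice, with a known Weyl error $g$ and scrambled by a secret random unitary. For each test and each $g$ there is a classical \emph{label}, which describes a unitary that undoes the scrambling and the error, runs the test, and scrambles everything except one output register. If the test accepts, that register contains the key to a stock of Pauli-encrypted ebits. Otherwise it contains noise. This is an instance of Kilian's randomisation technique~\cite{Kilian}, close in spirit to quantum garbling~\cite{BY}.

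Condition~\eqref{eq:admissible} ensures that, given any \emph{one} label, the ancilla is close to maximally mixed as far as product vectors can tell. Several labels together need not be harmless.

\subsection{A memory that can be read once}

We therefore store the labels in a bipartite state from which LOCC can read any one of them. In cryptography such a device is called a one-time memory~\cite{GKR,BGS}. Liu built imperfect ones against restricted LOCC adversaries~\cite{Liu}. Here we need perfect readout, together with a guarantee that survives postselection and joint filtering with the rest of the ancilla.

Expand the ancilla in Fourier components of the table of labels. Components that involve two or more labels are hidden in mixtures of Bell states, as in quantum data hiding~\cite{DLT}. Their partial transposes then have tiny trace norm, and a little separable noise dominates them. This last step is borrowed from the construction of PPT states with secret key~\cite{HHHO,HPHH}.

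Each of the remaining components involves a single label and is small. There are too many labels, however, for the triangle inequality to bound their sum. We attach the labels to mutually unbiased bases through random functions, in such a way that a product vector senses a label only if one of its factors is concentrated in the corresponding basis. An uncertainty relation then bounds the sum by little more than twice the bound for a single label, whatever the number of labels.

\subsection{The gap for PPT ancillas}

The error of a protocol is a polynomial in a parameter that reweights the Bell errors. Attaining $D(\SEP\|\rho)$ would force the size of this polynomial throughout a complex annulus, and the PPT constraint rules this out near the point $-1$. Related complex-analytic converses for the PPT yield appear in~\cite{LamiPPT,BarberPirandola}.

\clearpage
\appendix
\begin{center}{\large\bf Supplementary Information}\end{center}

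\section{Proof of Lemma~\ref{lem:converse}}

Local operators do not increase the Schmidt rank. Hence $\UU_r$ is preserved by every channel with product Kraus operators. This includes LOCC channels and the addition of a separable state.

Let $\omega\in\UU$ be a state of $m$ qubit pairs. The operator $2^m\Phi_m^\Gamma$ is the swap, which equals $\id-2\sum_{i<j}\proj{\psi_{ij}}$ with $\ket{\psi_{ij}}=(\ket{ij}-\ket{ji})/\sqrt2$. These vectors have Schmidt rank two, so
\[
\Tr\Phi_m\omega=\Tr\Phi_m^\Gamma\omega^\Gamma\leq2^{-m}.
\]
Given $\tau\in\UU$ and an LOCC channel $\Lambda$, define a test by $\Tr W\rho=\Tr\Phi_m\Lambda(\rho\otimes\tau)$ for all $\rho$. For separable $\sigma$ we have $\Lambda(\sigma\otimes\tau)\in\UU$. Therefore $h(W)\leq2^{-m}$, and the lemma follows from~\eqref{eq:NE}.\qed

\section{Notation and definitions}

For an operator $X$ on a bipartite system, set
\[
\pn{X}:=\sup\big|\braket{a\otimes b|X|a'\otimes b'}\big| ,
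\]
where $a,a'$ are unit vectors of Alice and $b,b'$ are unit vectors of Bob. We use five properties of this norm.

\begin{itemize}
\item[(N1)] It is invariant under $\Gamma$, under transposition, and under local unitaries.
\item[(N2)] If $X\geq0$, then $\pn X=h(X)$.
\item[(N3)] If $\{\ket i\}$ and $\{\ket j\}$ are orthonormal bases of additional systems of Alice and Bob, then
\[
\Big\|\sum\nolimits_{i,j}X_{ij}\otimes\proj i\otimes\proj j\Big\|_\times\leq\max_{i,j}\pn{X_{ij}}.
\]
\item[(N4)] If $\psi$ is a unit vector of Schmidt rank at most $r$, then $|\braket{\psi|X|\psi}|\leq r\pn X$.
\item[(N5)] If $W\geq0$, then $h(W\otimes\Phi_m)\leq2^{-m}h(W)$.
\end{itemize}

Property (N1) is immediate, and (N2) is the Cauchy--Schwarz inequality. For (N3), write $a=\sum_ia_i\otimes\ket i$ and similarly for the other vectors, and use $\sum_i\|a_i\|\|a_i'\|\leq1$ on each side. Property (N4) holds because the Schmidt coefficients of $\psi$ sum to at most $\sqrt r$. For (N5), decompose $a$ and $b$ along the Schmidt basis of $\Phi_m$ to get
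\[
\braket{a\otimes b|W\otimes\Phi_m|a\otimes b}=2^{-m}\Big\|\sqrt W\sum_ia_i\otimes b_i\Big\|^2\leq2^{-m}h(W)\Big(\sum_i\|a_i\|\|b_i\|\Big)^2\leq2^{-m}h(W).
\]
Below we often omit tensor factors equal to the identity.

\section{The encrypted program}

Let $V_g=V_{g_A}\otimes V_{g_B}$ range over the products of Weyl unitaries on $A$ and $B$. Fix $k$, $r$, and a non-empty finite set of pairs $(m,W)$ with $m\leq k$ that satisfy~\eqref{eq:admissible}. An \emph{address} is a triple $y=(m,W,g)$ with $(m,W)$ in this set. We write $Y$ for the set of addresses.

\begin{lemma}\label{lem:program}
For every $\eta_0>0$ there are an integer $J$, a bipartite system $S$ of total dimension $d_S$, and a random pair $(\pi,f)$, where $\pi$ is a state on $S$ and $f=(f_y)_{y\in Y}$ is a table with entries in $\Zt^J$, such that:
\begin{itemize}
\item[(i)] each $f_y$ is uniformly distributed, and $\EE\,\pi=\id/d_S$;
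\item[(ii)] $\pn{d_S\,\EE[\pi\,|\,f_y=x]-\id}\leq\frac3{8r}$ for all $y\in Y$ and $x\in\Zt^J$;
\item[(iii)] Alice and Bob, holding $\rho\otimes\pi$, can make local measurements with outcomes $g_A,g_B$ after which the following holds. If Alice learns $f_y$ for $y=(m,W,g)$, then local operations produce a state whose average overlap with $\Phi_m$ is at least $\Tr W\rho-2\eta_0$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The state.} Alice holds $A_0$, $E$ and $A_1$, while Bob holds $B_0$ and $B_1$. Here $A_0\cong A$, $B_0\cong B$, and $A_1B_1$ consists of $k$ qubit pairs. The register $E=QFCC'$ consists of $Q\cong AB$, a qubit $F$, and two registers $C,C'$ with bases indexed by $\kappa\in\{0,1,2,3\}^k$.

Let $\Phi^\kappa$ be the state obtained from a set of ebits by applying the Pauli string $\sigma_\kappa$ on Alice's side. Let $\Omega$ be the standard maximally entangled state between $A_0B_0$ and $Q$. Define
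\[
\pi_0:=\Omega\otimes\proj0_F\otimes\frac{\id_{C'}}{4^k}\otimes\frac1{4^k}\sum_\kappa\proj\kappa_C\otimes\Phi^\kappa_{A_1B_1},
\qquad \pi:=R\,\pi_0R^\dagger ,
\]
where $R$ is a Haar-random unitary on $E$. Since $\Tr_E\pi_0$ is maximally mixed, so is $\EE\,\pi$.

\emph{The table.} For $y=(m,W,g)$, write $E=C_mG_m$, where $C_m$ holds the first $m$ digits of $C$. Let $U_y$ be the unitary on $E$ that does the following, in order:
\begin{enumerate}
\item it applies $V_g^\dagger$ to $Q$;
\item it applies a unitary on $QF$ that maps $\ket\phi\ket0$ to $\sqrt W\ket\phi\ket0+\sqrt{\id-W}\ket\phi\ket1$;
\item it swaps $C$ and $C'$ if $F$ is in state $\ket1$.
\end{enumerate}
Let $T_y$ be a Haar-random unitary on $G_m$, independent of everything else, and put
\[
L_y:=T_yU_yR^\dagger .
\]
For every value of $T_y$, the unitary $L_y$ is Haar distributed. Hence $L_y$ and $T_y$ are independent.

To discretise $L_y$, partition the unitary group of $E$ into finitely many Borel sets, say $J_0$, of diameter at most $\eta_0/2$ in operator norm. Haar measure has no atoms, so we can cut from each set as many cells of measure $2^{-J}$ as will fit. The remainder has measure at most $J_02^{-J}$, and we cut it arbitrarily into further cells of measure $2^{-J}$. Index the cells by $x\in\Zt^J$, pick a point $\hat L_x$ in each, and let $f_y$ be the index of the cell containing $L_y$. Then $f_y$ is uniform, which completes~(i). For $J$ large enough,
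\begin{equation}\label{eq:discrete}
\EE\,\big\|L_y-\hat L_{f_y}\big\|_\infty\leq\eta_0/2+2J_02^{-J}\leq\eta_0 .
\end{equation}

\emph{Proof of (ii).} We have $R=L_y^\dagger T_yU_y$. Averaging over $T_y$ gives
\[
\EE[\pi\,|\,L_y]=L_y^\dagger\,\xi_y\,L_y,\qquad\xi_y:=\frac{\id_{G_m}}{\dim G_m}\otimes\Tr_{G_m}\!\big[U_y\pi_0U_y^\dagger\big].
\]
The qubit $F$ is traced out, so its two branches add incoherently. Put $W_g:=(V_gWV_g^\dagger)^T$.

In the branch $F=0$, the systems $A_0B_0$ carry $W_g/(d_Ad_B)$. The register $C_m$ holds the key to the first $m$ pairs, and the other pairs are maximally mixed. In the branch $F=1$, the systems $A_0B_0$ carry $(\id-W_g)/(d_Ad_B)$ and everything else is maximally mixed. Thus
\[
d_S\,\xi_y-\id=W_g\otimes\Big(4^m\!\!\sum_{\kappa\in\{0,1,2,3\}^m}\!\!\proj\kappa_{C_m}\otimes\Phi^\kappa-\id\Big).
\]
By (N1)--(N3), (N5) and~\eqref{eq:admissible},
\[
\pn{d_S\,\xi_y-\id}\leq(2^m+1)\,h(W)\leq\frac3{8r}.
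\]
The unitary $L_y$ acts on Alice's side only, so conjugating by it preserves this bound. Averaging over a cell proves~(ii).

\emph{Proof of (iii).} Alice measures $AA_0$ and Bob measures $BB_0$, each in the generalised Bell basis. The outcome $g$ is uniform for all values of $R$ and $(T_y)_y$. With a suitable labelling of outcomes, the remaining state is $\pi$ with $\Omega$ replaced by $V_g\rho V_g^\dagger$ on $Q$.

Suppose that Alice applies $L_y$, measures $C_m$ with outcome $\kappa$, and applies $\sigma_\kappa$ to the first $m$ qubits of $A_1$. Since $L_yR=T_yU_y$ and $T_y$ acts only on discarded systems, the first $m$ pairs end up in the state
\[
(\Tr W\rho)\,\Phi_m+(1-\Tr W\rho)\,\id/4^m .
\]
In the actual protocol she applies $\hat L_{f_y}$ instead of $L_y$. By~\eqref{eq:discrete}, this changes the average overlap by at most $2\eta_0$.
\end{proof}

\section{The memory}

The following proposition is the core of the proof. It applies to any table whose entries are harmless one at a time.

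\begin{prop}\label{prop:memory}
Let $Y$ be a finite set with $N:=|Y|\geq2$. Let $(\pi,f)$ be a random pair satisfying Lemma~\ref{lem:program}(i) and
\begin{equation}\label{eq:delta}
\pn{d_S\,\EE[\pi\,|\,f_y=x]-\id}\leq\delta:=\frac2{5r}\qquad\text{for all }y,x .
\end{equation}
For every $\eta_0>0$ there are states $\mu_f$ on a bipartite system $M$, one for each table, such that:
\begin{itemize}
\item[(a)] for each $y$, a measurement of $\mu_f$ in a product basis depending only on $y$ determines $f_y$ with certainty;
\item[(b)] $(1-\eta')\,\EE[\pi\otimes\mu_f]+\eta'\varsigma\in\UU_r$ for some separable state $\varsigma$ and some $0\leq\eta'\leq\eta_0$.
\end{itemize}
\end{prop}

\subsection{Structure of the memory}

Let $I:=Y\times\{1,\dots,J\}$ index the bits of the table. Write $s=(s_y)_y$ for an element of $\Zt^I$. We call $s$ \emph{simple} if exactly one $s_y$ is non-zero, and \emph{mixed} if at least two are.

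A unitary representation $s\mapsto Z(s)$ of $\Zt^I$ on a bipartite system is \emph{readable} if, for each $y$, the operators $Z(s)$ with $s$ supported on $y$ are diagonal in a common product basis. Each vector of that basis then has eigenvalues $(-1)^{s_y\cdot x}$ for some $x\in\Zt^J$. Tensor products of readable representations are readable.

We take $Z:=Z_0\otimes Z_1\otimes Z_2$, with three readable factors. The first is $Z_0(s):=\bigotimes_{i\in I}\sigma_Z^{s_i}$, acting on $|I|$ qubits of Alice. It ensures that $\Tr Z(s)=0$ for $s\neq0$. With $d_M$ the total dimension, define
\begin{equation}\label{eq:mu}
\mu_f:=\frac1{d_M}\sum_s(-1)^{s\cdot f}Z(s).
\end{equation}
This operator has unit trace and is proportional to the projector onto the joint eigenspace $Z(s)=(-1)^{s\cdot f}$. It is therefore a state, and readability gives~(a). It remains to choose $Z_1$ and $Z_2$ so that~(b) holds.

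\subsection{Hiding the mixed components}

\begin{lemma}\label{lem:hiding}
For every integer $t\geq1$ there is a readable representation $Z_1$ of total dimension at most $16^{t|I|^2}$ with the following property. For every mixed $s$, the operator $\Xi_s:=|Z_1(s)^\Gamma|$ is separable, is invariant under $\Gamma$, and satisfies $\Tr\Xi_s\leq2^{-t}\Tr\id$.
\end{lemma}

\begin{proof}
Take two qubit pairs. Let $\mathsf Z_j=\sigma_Z\otimes\sigma_Z$ and $\mathsf X_j=\sigma_X\otimes\sigma_X$ act on pair $j$. These four operators commute. Define the commuting Hermitian unitaries
\[
P:=\frac12\sum_{\alpha\in\Zt^2}(-1)^{\alpha_1\alpha_2}\,\mathsf Z_1^{\alpha_1}\mathsf Z_2^{\alpha_2},\qquad
P':=\frac12\sum_{\beta\in\Zt^2}(-1)^{\beta_1\beta_2}\,\mathsf X_1^{\beta_1}\mathsf X_2^{\beta_2}.
\]
Each is diagonal in a product basis and is invariant under $\Gamma$.

The partial transpose multiplies $\mathsf Z^\alpha\mathsf X^\beta$ by $(-1)^{\alpha\cdot\beta}$. Moreover,
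\[
\alpha_1\alpha_2+\beta_1\beta_2+\alpha\cdot\beta=(\alpha_1+\beta_2)(\alpha_2+\beta_1).
\]
Shifting $\alpha$ by $(\beta_2,\beta_1)$ therefore gives
\[
(PP')^\Gamma=2P\,\Pi,\qquad\Pi:=\tfrac14(\id+\mathsf Z_1\mathsf X_2)(\id+\mathsf X_1\mathsf Z_2).
\]
On one party's two qubits, the real observables $\sigma_Z\otimes\sigma_X$ and $\sigma_X\otimes\sigma_Z$ commute. The operator $\Pi$ projects onto the event that Alice and Bob obtain the same outcome in their joint eigenbasis, which is real. Hence $|(PP')^\Gamma|=2\Pi$ is separable and invariant under $\Gamma$, and its trace is $8=\frac12\Tr\id$.

Fix an order on $I$. For each pair $i<i'$ of bits with different addresses, take $t$ fresh copies of this system, and set
\[
Z_1(s):=\bigotimes_{(i,i')}\big(P^{s_i}P'^{\,s_{i'}}\big)^{\otimes t}.
\]
For a given $y$, at most one bit of each pair has address $y$, so $Z_1$ is readable. The operator $|Z_1(s)^\Gamma|$ is a tensor product of identities and copies of $(2\Pi)^{\otimes t}$. If $s$ is mixed, at least one such copy occurs.
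\end{proof}

\subsection{Separating the simple components}

Let $q=2^w\geq N$, and index the $w$-qubit Pauli strings $\sigma_e$ by $e\in\Zt^{2w}$. There are $q+1$ subspaces of dimension $w$ that consist of commuting strings and pairwise intersect only in $0$, and their eigenbases are mutually unbiased~\cite{BBRV}. Choose distinct such subspaces $K_y$, $y\in Y$. Label the eigenbasis of $K_y$ by cosets $u\in\Zt^{2w}/K_y$, so that
\[
\sigma_e\ket u_y\propto\ket{u+e}_y,\qquad\big|{}_y\!\braket{u|u'}_{y'}\big|=q^{-1/2}\quad(y\neq y').
\]
Let $\Psi_e:=(\sigma_e\otimes\id)\Phi_w(\sigma_e\otimes\id)$ be the Bell projectors. Given functions $\gamma_y:\Zt^{2w}/K_y\to\Zt^J$, define the representation
\[
Z_2(s):=\sum_e(-1)^{\sum_ys_y\cdot\gamma_y(e+K_y)}\,\Psi_e .
\]
The vector of $\Phi_w$ is $q^{-1/2}\sum_v\ket v_y\ket{\bar v}_y$, where the bar denotes complex conjugation. So the $q$ Bell vectors with $e$ in a coset $z$ lie in the span of the $q$ vectors $\ket u_y\ket{\bar v}_y$ with $u+v=z$, and the two spans coincide. For $s$ supported on $y$, it follows that
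\begin{equation}\label{eq:Z2}
Z_2(s)=\sum_{u,v}(-1)^{s_y\cdot\gamma_y(u+v)}\proj u_y\otimes\proj{\bar v}_y .
\end{equation}
Thus $Z_2$ is readable.

Part (b) of the next lemma is an extractor property of random Cayley graphs. Its proof uses a sampling argument of the kind found in~\cite{Mrazovic,KS}.

\begin{lemma}\label{lem:random}
Fix $N$, $J$ and $\nu\in(0,1)$. For all sufficiently large $q=2^w$, the functions $\gamma_y$ can be chosen so that:
\begin{itemize}
\item[(a)] $\|Z_2(s)^\Gamma\|_\infty\leq q^\nu$ for all mixed $s$;
\item[(b)] for all $y$, all $s_y\neq0$, and all complex vectors $\alpha,\beta$ with $\ell_1$ norms at most $1$ and $\ell_\infty$ norms at most $q^{-1/4}$,
\[
\Big|\sum_{u,v}\alpha_u\beta_v(-1)^{s_y\cdot\gamma_y(u+v)}\Big|\leq32\,q^{-1/50}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Choose all bits of all values of the $\gamma_y$ independently and uniformly. We show that each claim holds with probability tending to one.

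(a) For a single qubit pair, the partial transpose of a Bell projector is Bell diagonal with eigenvalues $\pm\frac12$. Hence $\Psi_e^\Gamma=q^{-1}\sum_{e'}\pm\Psi_{e'}$. Each of the $q^2$ eigenvalues of $Z_2(s)^\Gamma$ thus has the form
\[
\lambda=\frac1q\sum_e\pm(-1)^{\sum_ys_y\cdot\gamma_y(e+K_y)},
\]
with deterministic signs. The summands are monomials of degree at most $|I|$ in independent uniform signs. For mixed $s$ these monomials are distinct, because $e$ is determined by its cosets modulo two different $K_y$. Therefore $\EE\lambda^2=1$.

The hypercontractive inequality~\cite[Theorem~9.21]{ODonnell} gives $\EE|\lambda|^p\leq(p-1)^{p|I|/2}$ for $p\geq2$. Taking $p=3/\nu$, we find $\Pr(|\lambda|>q^\nu)=O(q^{-3})$. A union bound over at most $2^{|I|}q^2$ eigenvalues proves the claim.

(b) Fix $y$ and $s_y\neq0$. The values $\chi(z):=(-1)^{s_y\cdot\gamma_y(z)}$ are independent uniform signs. Put $j:=\lfloor q^{1/20}\rfloor$. Call a pair of sets of cosets $(U,V)$ \emph{good} if $|U|,|V|\leq j$ and the sums $u+v$, for $u\in U$ and $v\in V$, are all distinct. By Hoeffding's inequality, a given good pair violates
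\begin{equation}\label{eq:good}
\Big|\sum_{u\in U,\,v\in V}\chi(u+v)\Big|\leq q^{-1/50}j^2
\end{equation}
with probability at most $2\exp(-q^{-1/25}j^2/2)=\exp(-\Omega(q^{0.06}))$. The number of pairs is at most $(q+1)^{2j}=\exp(O(q^{0.05}\log q))$. So, with probability tending to one, \eqref{eq:good} holds for all good pairs, all $y$ and all $s_y\neq0$. Assume that it does.

Suppose first that $\alpha,\beta\geq0$. Independently draw $u_1,\dots,u_j$ from $\alpha$ and $v_1,\dots,v_j$ from $\beta$, with the missing probability assigned to a blank symbol. Count any term containing a blank as zero. Then
\[
\sum_{u,v}\alpha_u\beta_v\,\chi(u+v)=\EE\Big[\frac1{j^2}\sum_{i,l}\chi(u_i+v_l)\Big].
\]
For $(i,l)\neq(i',l')$, the equation $u_i+v_l=u_{i'}+v_{l'}$ fixes one sample in terms of the others, so it holds with probability at most $q^{-1/4}$. Except with probability $j^4q^{-1/4}\leq q^{-1/20}$, either every term is zero or the non-blank samples are distinct within each list and form a good pair. The modulus of the expectation is therefore at most $q^{-1/50}+q^{-1/20}\leq2q^{-1/50}$.

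For complex vectors, split the real and imaginary parts of each into positive and negative parts. This gives $16$ terms of the previous kind.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:memory}}

Set $\nu:=1/(1600|I|^2)$ and $t:=\lceil2\nu\log_2q\rceil$, and take $Z_1$ and $Z_2$ from Lemmas~\ref{lem:hiding} and~\ref{lem:random}. We let $q\to\infty$ with $N$, $J$ and $d_S$ fixed. Let $d'$ be the joint dimension of $S$ and the systems of $Z_0$ and $Z_1$. By Lemma~\ref{lem:hiding},
\begin{equation}\label{eq:side}
d'^{\,2}=O\big(2^{8t|I|^2}\big)=O\big(q^{1/100}\big).
\end{equation}

Define the Hermitian operators $X_s:=d_S\,\EE[(-1)^{s\cdot f}\pi]$, so that $X_0=\id$. By~\eqref{eq:mu},
\begin{equation}\label{eq:expansion}
d_Sd_M\,\EE[\pi\otimes\mu_f]=\sum_sX_s\otimes Z(s)=\id+H_{\rm simple}+H_{\rm mixed},
\end{equation}
where the last two terms collect the simple and the mixed $s$.

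\medskip\noindent\emph{Step 1: the mixed terms.}
Every state satisfies $\|\pi^\Gamma\|_\infty\leq\|\pi\|_2\leq1$, so $\|X_s^\Gamma\|_\infty\leq d_S$. Put
\[
\Xi:=d_S\,q^\nu\sum_{s\text{ mixed}}\Xi_s .
\]
This operator is separable and invariant under $\Gamma$. By Lemma~\ref{lem:random}(a), we have $|(X_s\otimes Z(s))^\Gamma|\leq d_Sq^\nu\,\Xi_s$ for every mixed $s$. Together with Lemma~\ref{lem:hiding}, this yields
\begin{equation}\label{eq:mixed}
(H_{\rm mixed}+\Xi)^\Gamma\geq0,\qquad\frac{\Tr\Xi}{d_Sd_M}\leq d_S2^{|I|}q^\nu2^{-t}\leq d_S2^{|I|}q^{-\nu}.
\end{equation}

\medskip\noindent\emph{Step 2: the form of the simple terms.}
Write $\sum_{s\sim y}$ for the sum over non-zero $s$ supported on $y$. Since $f_y$ is uniform,
\[
\sum_{s\sim y}(-1)^{s_y\cdot x}X_s=d_S\,\EE[\pi\,|\,f_y=x]-\id .
\]
Define
\[
\hat\Delta(s):=X_s\otimes Z_0(s)\otimes Z_1(s),\qquad\Delta_y(x):=\sum_{s\sim y}(-1)^{s_y\cdot x}\hat\Delta(s).
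\]
In the product basis that reads address $y$ from $Z_0\otimes Z_1$, the operator $\Delta_y(x)$ is block diagonal. Each block equals $d_S\,\EE[\pi\,|\,f_y=x']-\id$ for some $x'$. By~\eqref{eq:delta} and (N3),
\begin{equation}\label{eq:Delta}
\pn{\Delta_y(x)}\leq\delta .
\end{equation}
For $s\sim y$, Fourier inversion writes $\hat\Delta(s)$ as an average of the operators $\pm\Delta_y(x)$. Hence its matrix entries in any product basis have modulus at most $\delta$. Finally, by~\eqref{eq:Z2},
\[
H_{\rm simple}=\sum_y\sum_{u,v}\Delta_y\big(\gamma_y(u+v)\big)\otimes\proj u_y\otimes\proj{\bar v}_y .
\]

\medskip\noindent\emph{Step 3: a bound independent of $N$.}
Fix unit vectors $a,a'$ of Alice and $b,b'$ of Bob. For each $y$, decompose $a=\sum_ua_{y,u}\otimes\ket u_y$ and $b=\sum_vb_{y,v}\otimes\ket{\bar v}_y$, and likewise $a'$ and $b'$. Then
\begin{equation}\label{eq:sum}
\braket{a\otimes b|H_{\rm simple}|a'\otimes b'}=\sum_{y,u,v}\braket{a_{y,u}\otimes b_{y,v}|\Delta_y(\gamma_y(u+v))|a'_{y,u}\otimes b'_{y,v}}.
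\end{equation}
The weights $\alpha_y(u):=\|a_{y,u}\|\|a'_{y,u}\|$ and $\beta_y(v):=\|b_{y,v}\|\|b'_{y,v}\|$ each sum to at most one for every $y$. Given $y$, call an index \emph{heavy} if its weight exceeds $q^{-1/4}$, and \emph{light} otherwise.

Let $\Theta_y$ project onto the span of the vectors $\ket u_y$ with $u$ heavy. Its rank is at most $q^{1/4}$. By mutual unbiasedness, $\|\Theta_y\Theta_{y'}\|_\infty\leq\|\Theta_y\Theta_{y'}\|_2\leq q^{-1/4}$ for $y\neq y'$. The operator $\sum_y\Theta_y$ has the same norm as the block matrix $(\Theta_y\Theta_{y'})_{y,y'}$, so this norm is at most $1+Nq^{-1/4}$. Therefore
\[
\sum_y\sum_{u\text{ heavy}}\alpha_y(u)\leq\frac12\sum_y\big(\braket{a|\Theta_y|a}+\braket{a'|\Theta_y|a'}\big)\leq1+Nq^{-1/4}.
\]
The same holds on Bob's side. By~\eqref{eq:Delta}, each term of~\eqref{eq:sum} has modulus at most $\delta\,\alpha_y(u)\beta_y(v)$. The terms in which $u$ or $v$ is heavy thus contribute at most $2\delta(1+Nq^{-1/4})$.

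For the remaining terms, expand $\Delta_y$ in the operators $\hat\Delta(s)$, and expand these in matrix entries. This gives at most $N2^Jd'^{\,2}$ sums of the form
\[
\hat\Delta(s)_{il,i'l'}\sum_{u,v\text{ light}}\overline{a_{y,u}(i)}\,a'_{y,u}(i')\ \overline{b_{y,v}(l)}\,b'_{y,v}(l')\ (-1)^{s_y\cdot\gamma_y(u+v)} .
\]
The factors depending on $u$ and on $v$ are bounded in modulus by $\alpha_y(u)$ and $\beta_y(v)$. Lemma~\ref{lem:random}(b) therefore bounds each sum by $32\,\delta\,q^{-1/50}$. Altogether,
\[
\pn{H_{\rm simple}}\leq\delta\Big(2+2Nq^{-1/4}+32N2^Jd'^{\,2}q^{-1/50}\Big).
\]
By~\eqref{eq:side}, the bracket tends to $2$. For large $q$ we conclude that
\begin{equation}\label{eq:simple}
\pn{H_{\rm simple}}\leq\tfrac52\delta=\tfrac1r .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Let $\tau$ be the state proportional to $\EE[\pi\otimes\mu_f]+\Xi/(d_Sd_M)$. By~\eqref{eq:mixed}, it has the form required in~(b), with $\eta'\leq\eta_0$ for large $q$. Let $\psi$ be a unit vector of Schmidt rank at most $r$. From~\eqref{eq:mixed}, \eqref{eq:simple}, (N1) and (N4), we obtain
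\[
\braket{\psi|(\id+H_{\rm simple}+H_{\rm mixed}+\Xi)^\Gamma|\psi}\geq1-r\pn{H_{\rm simple}}\geq0 .
\]
By~\eqref{eq:expansion}, this says that $\tau\in\UU_r$.\qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:asymptotic}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta_0:=\eta/4$. For each $m\leq k$, the tests satisfying~\eqref{eq:admissible} form a compact set. Choose in it a finite $\eta_0$-net for the operator norm, and apply Lemma~\ref{lem:program} to all the resulting pairs $(m,W)$. Since $\frac3{8r}\leq\frac2{5r}$, Proposition~\ref{prop:memory} applies and provides a state $\tau\in\UU_r$.

Given $m$ and $W$, let $W'$ be a net point within distance $\eta_0$ of $W$. The protocol is as follows.
\begin{enumerate}
\item Both parties make the measurements of Lemma~\ref{lem:program}(iii). Alice sends $g_A$ to Bob.
\item Bob now knows the address $y=(m,W',g)$. He measures his part of the memory in the basis for $y$, and sends $g_B$ and the outcome to Alice.
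\item Alice measures her part of the memory in the basis for $y$ and computes $f_y$. The parties finish with the local operations of Lemma~\ref{lem:program}(iii).
\end{enumerate}
With the ancilla $\EE[\pi\otimes\mu_f]$, the overlap with $\Phi_m$ is at least $\Tr W'\rho-2\eta_0$. Replacing $W'$ by $W$ costs at most $\eta_0$, and so does the separable admixture in $\tau$. This proves the first claim.

For $r=2$, condition~\eqref{eq:admissible} reads $h(W)\leq2^{-m-3}$. Letting $\eta\to0$ and using~\eqref{eq:NE} gives the upper bound in~\eqref{eq:sandwich}. The lower bound is Lemma~\ref{lem:converse}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asymptotic}]
By Lemma~\ref{lem:converse} and~\eqref{eq:NE}, the upper bound on the exponent follows from~\eqref{eq:sanov}, and the second case of~\eqref{eq:yield} follows from~\eqref{eq:stein}.

For achievability, let $\tau_n$ be the state of Theorem~\ref{thm:main} for the system $A^nB^n$, with $k=\lceil n\log_2d_A\rceil$ and $\eta=2^{-n^2}$. For fixed $m$, use the optimal tests in~\eqref{eq:sanov} with $\ve=2^{-m}/(4r)$. The additional error $2^{-n^2}$ does not affect the exponent, whether or not it is finite.

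If $R<D^\infty(\rho\|\SEP)$, then $\lceil nR\rceil\leq k$, because $D^\infty(\rho\|\SEP)\leq\log_2d_A$. For every $\ve\in(0,1)$ and all large $n$, Eq.~\eqref{eq:stein} gives a test with $\Tr W\rho^{\otimes n}\geq1-\ve$ and $h(W)\leq2^{-\lceil nR\rceil}/(4r)$. The resulting protocol has error at most $\ve+2^{-n^2}$, and $\ve$ is arbitrary.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}

Let $\Psi_0,\dots,\Psi_3$ be the two-qubit Bell projectors. Up to a local unitary,
\[
\rho=F\Psi_0+(1-F)\sum_{i=1}^3p_i\Psi_i,\qquad\tfrac12<F<1,\quad p_i>0,\quad\sum_ip_i=1 .
\]
For $z\in\mathbb C$, set $X(z):=\frac12\Psi_0+\frac z2\sum_ip_i\Psi_i$. With $\lambda:=(1-F)/F\in(0,1)$, we have $\rho=2F\,X(\lambda)$.

Every separable state has overlap at most $\frac12$ with $\Psi_0$. By data processing, $D(\SEP\|\rho)$ is at least the relative entropy between the distributions $(\frac12,\frac12)$ and $(F,1-F)$. The separable state $X(1)$ attains this value. Hence
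\begin{equation}\label{eq:value}
2^{-D(\SEP\|\rho)}=2\sqrt{F(1-F)}=2F\sqrt\lambda .
\end{equation}

The operator $X(z)^\Gamma$ is Bell diagonal, with eigenvalues $(z-1)/4$ and $(1+(1-2p_i)z)/4$ for $i=1,2,3$. The four numbers $1-z$ and $1+(1-2p_i)z$ sum to $4$. Because all $p_i>0$, their real parts are bounded below by a positive constant near $z=-1$. So there is a constant $C$ such that
\begin{equation}\label{eq:flat}
\|X(z)^\Gamma\|_1\leq1+C(\operatorname{Im}z)^2\qquad\text{in a neighbourhood of }z=-1 .
\end{equation}

Consider an LOCC channel $\Lambda$ with a PPT ancilla $\tau$. Then $\Gamma\circ\Lambda\circ\Gamma$ is a channel and $\tau^\Gamma$ is a state. The associated test therefore obeys Rains's constraint $\|W^\Gamma\|_\infty\leq\|\Phi_m^\Gamma\|_\infty\leq\frac12$~\cite{Rains}. Let $W_n$ minimise $1-\Tr W\rho^{\otimes n}$ among tests with $\|W^\Gamma\|_\infty\leq\frac12$, and define
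\[
M_n(z):=\Tr\big[(\id-W_n)X(z)^{\otimes n}\big]=\sum_{j=0}^nc_jz^j,\qquad0\leq c_j\leq2^{-n}\binom nj .
\]
Since $|\Tr W_nX(z)^{\otimes n}|\leq\frac12\|X(z)^\Gamma\|_1^n$ and $|\Tr X(z)|\leq\|X(z)^\Gamma\|_1$, we have
\begin{equation}\label{eq:Mbounds}
M_n(1)\geq\tfrac12,\qquad|M_n(z)|\leq2\,\|X(z)^\Gamma\|_1^n .
\end{equation}

Suppose that the theorem fails. As $\ve_{\rm PPT}(\rho^{\otimes n},m)\geq(2F)^nM_n(\lambda)$, Eq.~\eqref{eq:value} gives $M_n(\lambda)\leq\lambda^{n/2}e^{o(n)}$ along a subsequence, to which we now restrict. For small $x>0$, consider the subharmonic function
\[
u_n(z):=\frac1n\ln|M_n(z)|-\frac12\ln|z|
\]
on the annulus $\lambda\leq|z|\leq1+x$. It satisfies four estimates.

\begin{enumerate}
\item On the inner circle, $|M_n(z)|\leq M_n(\lambda)$, so $u_n\leq o(1)$.
\item On the outer circle, $|M_n(z)|\leq(1+x/2)^n$, so $u_n\leq\ln\frac{1+x/2}{\sqrt{1+x}}\leq x^2/8$.
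\item On the outer arc $|\arg(-z)|\leq c\sqrt x$, Eqs.~\eqref{eq:flat} and~\eqref{eq:Mbounds} give $u_n\leq4Cc^2x-x/4+o(1)$. Fixing $c>0$ small enough, we get $u_n\leq-x/8+o(1)$ there.
\item By Chebyshev's inequality, the coefficients $c_j$ with $j>n/2+\sqrt n$ sum to at most $\frac14$. By~\eqref{eq:Mbounds}, the others sum to at least $\frac14$. At $z_0=\sqrt\lambda$ we thus have $M_n(z_0)\geq\frac14z_0^{\,n/2+\sqrt n}$, so $u_n(z_0)\geq-o(1)$.
\end{enumerate}

The Poisson kernel of the annulus at $z_0$ is positive, and it is continuous in the boundary angle and in $x\in[0,1]$. The arc in item~3 therefore has harmonic measure at least $c'\sqrt x$, with $c'>0$ independent of $x$. A subharmonic function is bounded by the Poisson integral of its boundary values. Letting $n\to\infty$, we obtain
\[
0\leq\frac{x^2}8-\frac{c'x^{3/2}}8 ,
\]
which is false for small $x$.\qed

\end{document}
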